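# Minimax Rates for Monge Maps under Elastic Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

An elastic cost $h(z)=\frac12|z|^2+\gamma\tau(z)$ imposes structure on the displacements of a Monge map. When $\tau$ penalizes motion out of a known $p$-dimensional subspace of $\mathbb R^d$, Klein et al. (2023) bound the squared error of the MBO estimator by $n^{-2/(d+4)}$ for fixed $\gamma$. They ask how the rate depends on $\gamma$, and suggest that only $p$ should matter when $\gamma$ is large. We make two contributions.

*(i)* We determine the minimax risk in their model jointly in $n$ and $\gamma$. For $\alpha$-smooth maps, a convex target support and $d\ge3$, it is of order
$$\min\Big\{1,\ \Big(\frac{(1+\gamma)^{(d-p)/2}}{n}\Big)^{\frac{2\alpha}{2\alpha-2+d}}+\frac{1+\gamma}{n}\Big\},$$
with an extra factor $\log(e+\gamma)$ on the last term when $d-p=2$. A strong penalty therefore makes estimation harder. The MBO estimator attains this rate for $\alpha=1$.

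*(ii)* We treat every convex regularizer, including nonsmooth ones such as $\ell_1$. For potentials of bounded smoothness and $d\geq 3$, the optimal rate uniformly over $\tau$ and $\gamma$ is $\max\{n^{-2\alpha/(2\alpha-2+d)},n^{-1/2}\}$, up to a logarithm when $d=2\alpha+2$.

## 1 Introduction

Estimating an optimal transport map from two unpaired samples requires a choice of cost. Cuturi et al. (2023) proposed adding a regularizer to the squared Euclidean distance, so that displacements inherit the structure of its proximal operator. They estimate the resulting map by a Sinkhorn-based procedure, the MBO estimator. We study how many samples such maps require.

**Known rates for the quadratic cost.** Hütter and Rigollet (2021) showed that the minimax rate for $\alpha$-smooth Brenier maps is $n^{-2\alpha/(2\alpha-2+d)}$ up to logarithms. Plug-in estimators and other function classes were analyzed by Manole et al. (2021), Divol et al. (2022) and Balakrishnan and Manole (2025). For the entropic estimator, Pooladian and Niles-Weed (2021) obtained at best $n^{-2/(d+4)}$. Kato and Wang (2026) improved this to $n^{-2/d}$ for $d>4$.

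**What is missing for elastic costs.** Theorem 1 of Klein et al. (2023) reduces subspace costs to the quadratic cost by a linear change of variables. The later results can be transferred in the same way, but the reduction hides $\gamma$ in the constants, and it applies only to quadratic regularizers. Baptista et al. (2024) also use anisotropic quadratic costs, but their target is a limiting conditional Brenier map. Gallouët et al. (2022) prove deterministic stability bounds for non-quadratic costs. We know of no minimax result that tracks $\gamma$ or allows an arbitrary convex $\tau$.

**Contributions.**

- In §3 we give matching upper and lower bounds for subspace costs, for all $n$, $\gamma$, $p$ and $\alpha$. This answers the question of Klein et al. (2023, §4.2). We also show that MBO is minimax optimal over bi-Lipschitz maps for every $\gamma$.
- In §4 we bound the risk for all elastic costs, with a constant independent of $\tau$ and $\gamma$ and with no assumption on densities. When $d>2\alpha+2$, the bound is sharp for each nondegenerate cost. When $3\le d<2\alpha+2$, it is sharp for the worst cost.
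- In §4.1 we deduce that a large $\gamma$ does not remove the curse of dimensionality, even when the potential is bounded independently of $\gamma$.

## 2 Background: Elastic Costs and Their Potentials

Fix $d\ge2$, $\alpha\ge1$, $a\in(0,1)$, $R>0$ and $\kappa>1$. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on these five numbers. Put
$$s=\alpha+1,\qquad \beta=\frac{2\alpha}{2\alpha-2+d},\qquad \mathbb B=\{y\in\mathbb R^d:|y|\le\sqrt d\}.$$

**Potentials and maps.** For $t>1$ and $k=\lceil t\rceil-1$, let $[g]_t$ be the $(t-k)$-Hölder constant of $\nabla^kg$ on $\mathbb R^d$. Define
$$\mathcal G(a,R)=\big\{g:\mathbb R^d\to\mathbb R\ :\ [g]_2\le R,\ [g]_s\le R,\ \tfrac{1-a}2|\cdot|^2-g\text{ is convex}\big\}.$$
An *elastic cost* is a function $h=\frac12|\cdot|^2+\gamma\tau$ with $\gamma\ge0$ and $\tau:\mathbb R^d\to\mathbb R$ convex, not necessarily even. For $g\in\mathcal G(a,R)$, the problem
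$$\bar g^h(x)=\min_y\ h(x-y)-g(y)$$
is $a$-strongly convex. Denote its solution by $T_g(x)$. The optimality condition $-\nabla g(y)\in\partial h(x-y)$ shows that $T_g$ is a bijection of $\mathbb R^d$, with inverse
$$S_g(y)=y+\operatorname{prox}_{\gamma\tau}(-\nabla g(y)).\tag{1}$$
We have $h(x-y)\ge\bar g^h(x)+g(y)$, with equality exactly when $y=T_g(x)$. Hence $T_g$ is the Monge map from any compactly supported measure to its image. Klein et al. (2023, §3) generate their ground-truth maps in this way, from smooth concave $g$.

**Risk.** A model $\mathcal M$ is a set of pairs $(\mu,T^\star)$. We observe independent samples $X_1,\dots,X_n\sim\mu$ and $Y_1,\dots,Y_n\sim\nu=T^\star_\sharp\mu$, with empirical measures $\mu_n$ and $\nu_n$. The cost is known. The minimax risk is
$$\mathcal R_n(\mathcal M)=\inf_{\hat T}\sup_{(\mu,T^\star)\in\mathcal M}\mathbb E\|\hat T-T^\star\|^2_{L^2(\mu)}.$$

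**A semi-dual estimator.** We adapt the estimator of Hütter and Rigollet (2021). Let $\mathrm{Sp}_\ell$ be the space of tensor-product splines of coordinate degree $k_0=\lceil s\rceil+1$ with simple knots on the grid $\ell\mathbb Z^d$. With $R'$ as in Lemma 1 below, set
$$\mathcal V_\ell=\{g\in\mathrm{Sp}_\ell\cap\mathcal G(a/2,R'):g(0)=0\}.$$

**Definition 1 (Spline estimator).** The spline estimator is $T_{\hat g}$, where $\hat g\in\mathcal V_\ell$ maximizes, to within $1/n$, the concave functional
$$\hat J(g)=\int\bar g^h\,d\mu_n+\int g\,d\nu_n .$$

The functional is at most $\frac1n\sum_ih(X_i-Y_i)$, and $\hat g$ can be chosen measurably from a countable dense subset of $\mathcal V_\ell$. This estimator is a statistical benchmark. We do not claim that it is practical in high dimension.

## 3 Sharp Rates for Subspace Elastic Costs

Let $1\le p<d$, and let $A\in\mathbb R^{p\times d}$ satisfy $AA^T=I_p$. Write $q=d-p$, $A^\perp=I-A^TA$ and $L=\sqrt{1+\gamma}$. The subspace cost is
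$$h(z)=\tfrac12|z|^2+\tfrac\gamma2|A^\perp z|^2=\tfrac12|Wz|^2,\qquad W=A^TA+LA^\perp .$$
Klein et al. consider maps $T^\star=W^{-1}\circ\tilde T\circ W$, where $\tilde T$ is the gradient of a smooth, strongly convex function and $\tilde T^{-1}$ has three derivatives. We read these conditions as bounds on $\mathbb R^d$. They then amount to the case $\alpha=3$ of
$$T^\star=W^{-1}\circ(\mathrm{Id}-\nabla g)^{-1}\circ W,\qquad g\in\mathcal G(a,R).\tag{2}$$

Let $\mathcal M_{A,\gamma}$ consist of the pairs $(\mu,T^\star)$ for which (2) holds and $\nu$ is supported on a convex body $\Omega\subset\mathbb B$, with a density $\rho$ satisfying $\sup_\Omega\rho\le\kappa\inf_\Omega\rho$. The body $\Omega$ need not be known. Define
$$N=\frac n{(1+\gamma)^{q/2}},\qquad \Gamma=\begin{cases}(1+\gamma)\log(e+\gamma),&q=2,\\ 1+\gamma,&q\ne2,\end{cases}$$
and
$$r_\alpha(n,\gamma)=\min\Big\{1,\ N^{-\beta}+\frac\Gamma n\Big\},$$
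where $N^{-\beta}$ is replaced by $N^{-1}\log(e+N)$ if $d=2$.

**Theorem 1.** *For all $n\ge1$, $\gamma\ge0$ and $A$,*
$$\mathcal R_n(\mathcal M_{A,\gamma})\asymp r_\alpha(n,\gamma).$$
*The lower bound holds even if $\mu$ is known and uniform on a unit cube $\Omega$ aligned with $A$. Moreover, for every $\varepsilon>0$, the MBO estimator $\hat T_\varepsilon$ satisfies*
$$\sup_{\mathcal M_{A,\gamma}}\mathbb E\|\hat T_\varepsilon-T^\star\|_{L^2(\mu)}^2\lesssim r_1(n,\gamma)+\varepsilon\log n.\tag{3}$$

In particular, MBO with $\varepsilon\le r_1(n,\gamma)/\log(en)$ is minimax optimal for $\alpha=1$, whatever the value of $\gamma$. As $\gamma\to\infty$, uniformly consistent estimation is possible exactly when

- $n\gg\gamma$, if $q=1$;
- $n\gg\gamma\log\gamma$, if $q=2$;
- $n\gg\gamma^{q/2}$, if $q\ge3$.

**The two terms.** The matrix $W$ multiplies volumes by $L^q$, which leaves $N$ samples per unit volume and accounts for $N^{-\beta}$. The term $\Gamma/n$ comes from fluctuations of mass along the stretched directions. These errors are transmitted to the component $AT^\star$, so they survive multiplication by $W^{-1}$. For $q=1$ and $d\ge3$, this term dominates once $\gamma\gg n^{(d-2)/(\alpha+d-2)}$.

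**Fixed $\gamma$.** For $\alpha=3$ and $d\ge3$, the optimal rate is $n^{-6/(d+4)}$, the cube of the rate of Klein et al., and (3) gives $n^{-2/d}$ for MBO. These two exponents are those of Hütter and Rigollet (2021) and of Kato and Wang (2026). What Theorem 1 adds is the exact joint dependence on $n$ and $\gamma$.

## 4 Rates for Arbitrary Elastic Costs

We now place the regularity assumption on the potential in the original coordinates. For an elastic cost $h$, let
$$\mathcal N_h=\big\{(\mu,T_g):\ g\in\mathcal G(a,R),\ |\nabla g(0)|\le R,\ (T_g)_\sharp\mu\text{ is supported in }\mathbb B\big\}.$$
The measures may be singular. If $\tau$ is nonsmooth, the map need not be differentiable, however large $\alpha$ is.

**Theorem 2.**

1. *For every elastic cost $h$ and every $n\geq 1$,*
$$\mathcal R_n(\mathcal N_h)\lesssim\begin{cases}n^{-\beta},&d>2\alpha+2,\\ n^{-1/2}\log(en),&d=2\alpha+2,\\ n^{-1/2},&d<2\alpha+2.\end{cases}$$
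*The constant depends on neither $\tau$ nor $\gamma$.*
2. *If $\operatorname{prox}_{\gamma\tau}$ is not constant on $\{|w|<R\}$, then $\liminf_n n^\beta\mathcal R_n(\mathcal N_h)>0$. For subspace costs, $\mathcal R_n(\mathcal N_h)\gtrsim n^{-\beta}$ for all $n$ and $\gamma$.*
3. *If $d\ge3$, then $\sup_h\mathcal R_n(\mathcal N_h)\gtrsim n^{-1/2}$ for all $n$.*

Note that $\beta<1/2$ exactly when $d>2\alpha+2$. Thus
$$\sup_h\mathcal R_n(\mathcal N_h)\asymp n^{-\min\{\beta,1/2\}}\qquad\text{for } d\ge3,\ d\ne2\alpha+2.$$
The cost that we construct for part 3 depends on $n$. Parts 1 and 2 show, for example, that the $\ell_1$ elastic cost with $\gamma<R$ has minimax rate $n^{-\beta}$ when $d>2\alpha+2$.

Part 1 also covers the nonconvex compact supports that Klein et al. allow. For fixed $\gamma$, apply $W$, rescale, and take $\tau=0$ and $\alpha=3$. The resulting rate is faster than $n^{-2/(d+4)}$ in every dimension.

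### 4.1 Comparison with the Spiked Transport Model

In the spiked model of Niles-Weed and Rigollet (2022), maps can be estimated at a rate governed by $p$ (Divol et al., 2022). Klein et al. suggest that subspace costs inherit this rate as $\gamma\to\infty$. This fails in both models above. Over $\mathcal M_{A,\gamma}$, the risk grows to a constant. Over $\mathcal N_h$, it is at least of order $n^{-\beta}$ for every $\gamma$.

The penalty does confine the displacements. In $\mathcal N_h$, formula (1) gives $|A^\perp(T^\star(x)-x)|\lesssim(1+\gamma)^{-1}$ on the support of $\mu$. However, the displacement within the subspace can still depend on all $d$ coordinates of $x$. The spiked model also requires it to depend only on $Ax$, and the cost does not enforce this.

**Conclusion.** We have determined the statistical price of a subspace penalty, and shown that one rate holds for all elastic costs simultaneously. We have not settled the logarithm at $d=2\alpha+2$, nor the rate over $\mathcal N_h$ for an individual cost when $d\le2\alpha+2$. Like Theorem 1 of Klein et al., our results assume that the cost is known.

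## A More on the Spline Estimator

**Lemma 1.** *There are constants $\ell_0\le1$ and $R'\ge R+1$ with the following property. For $\ell\le\ell_0$ and $g\in\mathcal G(a,R)$, some $g_\ell\in\mathcal V_\ell$ satisfies $\|\nabla g_\ell-\nabla g\|_\infty\le C\ell^\alpha\le1$.*

*Proof.* We use a standard quasi-interpolant (Schumaker, 2007, Chapters 6 and 12). This is a linear map $Q:C(\mathbb R^d)\to\mathrm{Sp}_\ell$ that reproduces polynomials of degree at most $k_0$ and satisfies
$$|\nabla^jQf(y)|\lesssim\ell^{-j}\sup_{B(y,C\ell)}|f|,\qquad j\le k_0.$$
Subtracting the Taylor polynomial of $f$ at $y$ gives, for $1<t\le k_0$ and integers $j<t$,
$$\|\nabla^j(Qf-f)\|_\infty\lesssim[f]_t\,\ell^{t-j},\qquad\|\nabla^{\lceil t\rceil}Qf\|_\infty\lesssim[f]_t\,\ell^{t-\lceil t\rceil}.$$
Using the first bound at distances above $\ell$ and the second at distances below $\ell$, we also get $[Qf]_t\lesssim[f]_t$.

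If $\alpha>1$, take $g_\ell=Qg$ and $t=s$. The Hessian changes by $O(\ell^{\alpha-1})$, which is at most $a/2$ if $\ell_0$ is small.

If $\alpha=1$, let $f$ be the convolution of $g$ with a smooth probability density at scale $M\ell$. Then $f\in\mathcal G(a,R)$, $\|\nabla f-\nabla g\|_\infty\lesssim M\ell$ and $[f]_3\lesssim(M\ell)^{-1}$. Take $g_\ell=Qf$ and $t=3$. The Hessian of $g_\ell$ differs from that of $f$ by $O(1/M)$, which is at most $a/2$ for a large constant $M$.

In both cases, finish by subtracting $g_\ell(0)$. ∎

Let $g_0$ be the true potential. For $g\in\mathcal V_\ell$ and $y_0=T_{g_0}(x)$, define
$$\Delta_g(x)=h(x-y_0)-g(y_0)-\bar g^h(x).\tag{4}$$
The next lemma is a pointwise form of the semi-dual growth bound of Hütter and Rigollet (2021). Its first two inequalities need no smoothness of $h$.

**Lemma 2.** *With $\xi=\nabla(g-g_0)(y_0)$,*
$$\tfrac a4|T_g(x)-y_0|^2\le\Delta_g(x)\le\tfrac1a|\xi|^2 .$$
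*If $h=\frac12|\cdot|^2$, then also $\Delta_g(x)\ge|\xi|^2/(2+2R')$.*

*Proof.* The function $F(y)=h(x-y)-g(y)$ is $\frac a2$-strongly convex, and $\Delta_g(x)=F(y_0)-\min F$. This gives the first inequality. Since $y_0$ minimizes $F+g-g_0$, we have $-\xi\in\partial F(y_0)$. Hence $F(y)\ge F(y_0)-\langle\xi,y-y_0\rangle+\frac a4|y-y_0|^2$, and minimizing over $y$ gives the second. For the quadratic cost, $\nabla F$ is $(1+R')$-Lipschitz. Evaluating $F$ at $y_0+\xi/(1+R')$ gives the third. ∎

## B Proofs of the Upper Bounds in Section 3

Choose coordinates in which $A=(I_p\ \ 0)$, and push everything forward by $W$. We keep the names $\mu,\nu,X_i,Y_i$. The cost is now $\frac12|\cdot|^2$, and the map is $T=T_{g_0}$ with $g_0\in\mathcal G(a,R)$. The measure $\nu$ lives on the convex body $K=W\Omega$, with density ratio at most $\kappa$.

Since $\|W^{-1}\|\le1$, it suffices to bound the error in these coordinates. Note that $\nu_n'=T_\sharp\mu_n$ is the empirical measure of $n$ independent draws from $\nu$.

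The following lemma contains all the dependence on $\gamma$. It follows the spectral approach to random matching (see Ambrosio et al., 2019), with a dimension count in place of heat kernel estimates. Set
$$b_j=\max\{(L^q/j)^{1/q},(L^q/j)^{1/d}\},\qquad\Theta(D)=\frac1n\sum_{j\le D}b_j^2 .$$

**Lemma 3.** *Let $V$ be a space of Lipschitz functions on $K$ that contains the constants and has dimension at most $D$. Let*
$$Z=\sup\Big\{\int f\,d(\nu_n-\nu):f\in V,\ \|\nabla f\|_{L^2(\nu)}\le1\Big\}.$$
*Then $\mathbb EZ^2\lesssim\Theta(D)$. Moreover, the quadratic Wasserstein distance satisfies $\mathbb E\,\mathsf W_2^2(\nu_n,\nu)\lesssim\Theta(n)$.*

*Proof.* The body $K$ lies in a box with $p$ sides of length $2\sqrt d$ and $q$ sides of length $2\sqrt dL$. The number of cubes of side $4\sqrt d\,b_j$ needed to cover this box is
$$\lceil1/(2b_j)\rceil^p\,\lceil L/(2b_j)\rceil^q\le j.$$
To check the inequality, use $\lceil x\rceil\le2x$ for $x\ge\frac12$, separately for $j\le L^q$ and $j>L^q$. So $K$ has a partition $\mathcal P_j$ into at most $j$ convex cells of diameter $O(b_j)$. We discard null cells.

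Choose a basis $f_1,f_2,\dots$ of the $\nu$-centered functions in $V$ that is orthonormal for $\int\nabla f\cdot\nabla f'\,d\nu$ and orthogonal in $L^2(\nu)$. Order it so that $\sigma_j=\|f_j\|_{L^2(\nu)}$ is nonincreasing. Then $Z^2=\sum_j(\int f_j\,d\nu_n)^2$, so $\mathbb EZ^2=\frac1n\sum_j\sigma_j^2$.

The span of $1,f_1,\dots,f_j$ contains a nonzero $f$ with zero $\nu$-mean on each cell of $\mathcal P_j$. This $f$ is not constant. On a convex set $C$, the Payne–Weinberger inequality (Bebendorf, 2003) states that $\min_c\int_C(f-c)^2\le\pi^{-2}\operatorname{diam}(C)^2\int_C|\nabla f|^2$. Applying it on each cell, and losing a factor $\kappa$,
$$\sigma_j^2\|\nabla f\|_{L^2(\nu)}^2\le\|f\|^2_{L^2(\nu)}\lesssim b_j^2\|\nabla f\|_{L^2(\nu)}^2 .$$
Hence $\sigma_j\lesssim b_j$, which proves the first claim.

For the second, let
$$\bar\nu_n=\sum_{C\in\mathcal P_n}\frac{\nu_n(C)}{\nu(C)}\,\nu|_C.$$
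Since $b_j$ is decreasing, $\mathsf W_2^2(\nu_n,\bar\nu_n)\lesssim b_n^2\le\Theta(n)$. By Peyre (2018, Theorem 1),
$$\mathsf W_2(\bar\nu_n,\nu)\le2\sup\Big\{\int f\,d(\bar\nu_n-\nu):f\in C^1,\ \|\nabla f\|_{L^2(\nu)}\le1\Big\}.$$
Let $\Pi$ be conditional expectation given $\mathcal P_n$. It is an orthogonal projection of rank at most $n$ in $L^2(\nu)$, and $\int f\,d(\bar\nu_n-\nu)=\int\Pi f\,d(\nu_n-\nu)$.

Restrict the supremum to a space $V$ as above. Its second moment is then $\frac1n\sum_j\sigma_j^2t_j$, where $t_j=\|\Pi f_j\|^2_{L^2(\nu)}/\sigma_j^2$. We have $t_j\in[0,1]$ and $\sum_jt_j\le\operatorname{tr}\Pi\le n$. The second moment is therefore at most $\frac1n\sum_{j\le n}\sigma_j^2\lesssim\Theta(n)$, whatever the dimension of $V$. Let $V$ increase through the polynomials, which are dense in $C^1(K)$, and conclude by monotone convergence. ∎

The sum $\sum_{j\le L^q}b_j^2$ is $O(\Gamma)$ if $q\le2$, and $O(L^q)$ if $q\ge3$. Adding the terms with $j>L^q$, we get, for $\ell\le1$ and $D\lesssim L^q\ell^{-d}$,
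$$\Theta(D)\lesssim\frac\Gamma n+\frac1N\begin{cases}\ell^{2-d},&d\ge3,\\ \log(e/\ell),&d=2.\end{cases}\tag{5}$$

**Proof of the minimax upper bound in Theorem 1.** In the original coordinates, the zero estimator has risk at most $d$. We may therefore assume $r_\alpha(n,\gamma)<1$, which forces $N\ge1$. Use the spline estimator with $\ell=\ell_0N^{-1/(2\alpha-2+d)}$.

Let $g_\ell$ approximate $g_0$ as in Lemma 1. Put $u=\hat g-g_\ell$ and $\mathcal E=\|\nabla u\|_{L^2(\nu)}$. Let $V$ be the space of continuous functions on $K$ that are polynomials of degree at most $2dk_0$ on each grid cell. Its dimension is $O(L^q\ell^{-d})$, and it contains both $u$ and $|\nabla u|^2$. Let $Z$ and $Z'$ be the suprema of Lemma 3 for $\nu_n$ and $\nu_n'$.

By (4),
$$\hat J(g)=\int h(x-T(x))\,d\mu_n-\int\Delta_g\,d\mu_n+\int g\,d(\nu_n-\nu_n').$$
Comparing $\hat g$ with $g_\ell$ gives
$$\int\Delta_{\hat g}\,d\mu_n\le\int\Delta_{g_\ell}\,d\mu_n+\frac1n+(Z+Z')\mathcal E .$$
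By Lemmas 1 and 2, it follows that
$$\int|\nabla u|^2\,d\nu_n'\lesssim\ell^{2\alpha}+\frac1n+(Z+Z')\mathcal E.$$

To pass from $\nu_n'$ to $\nu$, apply the definition of $Z'$ to $-|\nabla u|^2\in V$. Since $\|\nabla^2u\|_\infty\le2R'$, the gradient of this function has norm at most $4R'|\nabla u|$. Thus
$$\mathcal E^2\le\int|\nabla u|^2\,d\nu_n'+4R'Z'\mathcal E .$$
The last two displays give $\mathcal E^2\lesssim\ell^{2\alpha}+n^{-1}+Z^2+Z'^2$. Lemmas 1 and 2 also give $\|T_{\hat g}-T\|_{L^2(\mu)}\lesssim\mathcal E+\ell^\alpha$.

Now take expectations and use Lemma 3 and (5). Since $\ell^{2\alpha}\asymp\ell^{2-d}/N\asymp N^{-\beta}$, the risk is $O(r_\alpha(n,\gamma))$. ∎

**Proof of (3).** In the original coordinates, MBO takes values in $\mathbb B$. Its risk is thus bounded, and we may assume $r_1(n,\gamma)<1$, so that $N\ge1$.

In the present coordinates, MBO is the entropic map (Klein et al., 2023, Lemmas 1 and 2):
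$$\hat T_\varepsilon(x)=\nabla_x\Big(\varepsilon\log\sum_je^{(\langle x,Y_j\rangle-c_j)/\varepsilon}\Big),$$
where the $c_j$ come from the Sinkhorn dual solution. It is monotone and takes values in $K$. Its value at $X_i$ is the conditional mean of the entropic coupling $\hat\pi$ of $\mu_n$ and $\nu_n$.

The map $S=T^{-1}=\mathrm{Id}-\nabla g_0$ is $a$-strongly monotone and $b$-Lipschitz, where $b=1+R$. Put $\mathrm{err}(y)=|\hat T_\varepsilon(Sy)-y|$, so that the loss is $\int\mathrm{err}^2\,d\nu$. We bound the error on the sample and then off the sample. Kato and Wang (2026) use the same two steps when the source, rather than the target, has convex support.

*On the sample.* The function $\Psi(x,y)=\frac12|x-y|^2-g_0(y)-\bar g_0^h(x)$ lies between $\frac a2|y-Tx|^2$ and $\frac b2|y-Tx|^2$. The coupling $\hat\pi$ minimizes $\int\Psi\,d\pi+\varepsilon\,\mathrm{KL}(\pi\|\mu_n\otimes\nu_n)$, and this divergence lies in $[0,\log n]$ for every coupling. By Jensen's inequality,
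$$\frac a2\int\mathrm{err}^2\,d\nu_n'\le\frac b2\,\mathsf W_2^2(\nu_n',\nu_n)+\varepsilon\log n.\tag{6}$$

*Off the sample.* Fix $y\in K$ with $r=\mathrm{err}(y)>0$. Put $\hat y=\hat T_\varepsilon(Sy)$, $z=(y+\hat y)/2\in K$ and $\vartheta=a/(8b)$. Suppose $|y'-z|\le\vartheta r$. Monotonicity of $\hat T_\varepsilon$ and the identity $\hat y-y'=(y'-y)+2(z-y')$ give
$$\langle\hat T_\varepsilon(Sy')-y',Sy'-Sy\rangle\ge\langle\hat y-y',Sy'-Sy\rangle\ge a|y'-y|^2-2\vartheta r|Sy'-Sy|.$$
Since $|y'-y|\ge3r/8$, we obtain $\mathrm{err}(y')\ge\frac ab|y'-y|-2\vartheta r\ge\vartheta r$.

Let $U$ be the optimal map from $\nu$ to $\nu_n'$, and let $G=\mathrm{err}\circ U+|U-\mathrm{Id}|$. A point of $B(z,\vartheta r/2)$ is either moved by at least $\vartheta r/2$ or sent into $B(z,\vartheta r)$. In both cases $G\ge\vartheta r/2$ at that point.

The ball $B(z,\vartheta r/2)$ lies in $B(y,r)$. The homothety with center $z$ and ratio $\vartheta/3$ maps $K\cap B(y,r)$ into $K\cap B(z,\vartheta r/2)$. Hence
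$$\nu(B(z,\vartheta r/2))\ge\kappa^{-1}(\vartheta/3)^d\,\nu(B(y,r)),$$
and so
$$\mathrm{err}(y)\lesssim\sup_{t>0}\frac1{\nu(B(y,t))}\int_{B(y,t)}G\,d\nu .$$
For any Radon measure $\nu$ on $\mathbb R^d$, the centered maximal operator is bounded on $L^2(\nu)$ by a constant depending only on $d$ (Mattila, 1995, Theorem 2.19). Therefore
$$\int\mathrm{err}^2\,d\nu\lesssim\int\mathrm{err}^2\,d\nu_n'+\mathsf W_2^2(\nu,\nu_n').$$
By (6) and Lemma 3, the risk is $O(\Theta(n)+\varepsilon\log n)$. Now apply (5) with $\ell=N^{-1/d}$. ∎

## C Proof of the Upper Bound in Section 4

**Proof of Theorem 2, part 1.** Use the spline estimator with $\ell=\ell_0n^{-1/(2\alpha-2+d)}$, maximizing over $\mathcal V=\{g\in\mathcal V_\ell:|\nabla g(0)|\le R'\}$. This set contains the approximation $g_\ell$ of $g_0$. By (4),
$$J(g):=\mathbb E\hat J(g)=\int h(x-T^\star(x))\,d\mu-\int\Delta_g\,d\mu.$$
Writing $\mathbb G=\hat J-J$, Lemmas 1 and 2 give
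$$\|T_{\hat g}-T^\star\|_{L^2(\mu)}^2\lesssim\ell^{2\alpha}+\frac1n+\sup_{g\in\mathcal V}\big(\mathbb G(g)-\mathbb G(g_\ell)\big).\tag{7}$$

For $\mu$-almost every $x$ we have $T^\star(x)\in\mathbb B$, and $\nabla(g-g_0)$ is bounded on $\mathbb B$ uniformly over $g\in\mathcal V$. By Lemma 2, all the points $T_g(x)$ lie in a ball $\mathbb B'\supset\mathbb B$ whose radius does not depend on $h$. Consequently, for $g_1,g_2\in\mathcal V$,
$$|\bar g_1^h(x)-\bar g_2^h(x)|\le\|g_1-g_2\|_{L^\infty(\mathbb B')}.$$
This contraction property is also the basis of the entropy bounds of Hundrieser et al. (2024). By Hoeffding's inequality, $\sqrt n\,\mathbb G$ has sub-Gaussian increments for the norm of $L^\infty(\mathbb B')$.

Let $H(t)$ be the metric entropy of $\mathcal V$ in this norm. By interpolation of derivatives, $\mathcal V$ is bounded in the Hölder norm of order $s$ on $\mathbb B'$. Hence $H(t)\lesssim t^{-d/s}$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). The restrictions to $\mathbb B'$ also lie in a linear space of dimension $O(\ell^{-d})$. Refining an $\ell^s$-net by the volume bound gives
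$$H(t)\lesssim\ell^{-d}\log(3\ell^s/t),\qquad t\le\ell^s.$$

Dudley's inequality now bounds the expected supremum in (7) by a constant times
$$n^{-1/2}\int_0^C\sqrt{H(t)}\,dt\lesssim n^{-1/2}\Big(\ell^{s-d/2}+\int_{\ell^s}^Ct^{-d/(2s)}\,dt\Big).$$
The bracket is $O(\ell^{s-d/2})$ if $d>2s$, $O(\log(e/\ell))$ if $d=2s$, and $O(1)$ if $d<2s$. Finally, $n^{-1/2}\ell^{s-d/2}\asymp\ell^{2\alpha}\asymp n^{-\beta}$. ∎

## D Proofs of the Lower Bounds

In each construction, all hypotheses share the same source $\mu$. We use the following weighted form of Assouad's lemma (cf. Tsybakov, 2009, Chapter 2).

**Lemma 4.** *Let $\theta$ range over a hypercube. Suppose that the targets $\nu_\theta$ of adjacent vertices have squared Hellinger distance at most $1/(4n)$. Suppose also that functions $F_\theta$ and weights $m_k\ge0$ satisfy*
$$\|F_\theta-F_{\theta'}\|_{L^2(\mu)}^2\ge\sum_km_k\mathbf 1\{\theta_k\ne\theta_k'\}.$$
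*Then every estimator $\hat F$ has $\mathbb E\|\hat F-F_\theta\|_{L^2(\mu)}^2\ge\frac1{16}\sum_km_k$, on average over $\theta$.*

*Proof.* Let $F_{\hat\theta}$ be closest to $\hat F$, so that $\|F_{\hat\theta}-F_\theta\|\le2\|\hat F-F_\theta\|$. The laws of the data at adjacent vertices are within total variation $1/2$. Hence each coordinate of $\hat\theta$ is wrong with average probability at least $1/4$. ∎

For Theorem 1 we work in the coordinates of Appendix B, with $\mu$ uniform on
$$K=[0,1]^p\times[0,L]^q.$$
We bound from below the error in the first $p$ coordinates, which $W$ leaves unchanged.

### D.1 Local perturbations

This construction adapts that of Hütter and Rigollet (2021) to a proximal map that may be nonsmooth. Let $P$ be the proximal map of an elastic cost, let $|w_0|<R$, and let $\mu$ be uniform on $K+P(w_0)$. Put
$$\ell=\tfrac12\min\{1,(|K|/n)^{1/(2\alpha-2+d)}\}.$$
Choose $\asymp|K|\ell^{-d}$ disjoint open balls $B_k=B(z_k,\ell)$ in $K$. Let $\phi\ne0$ be smooth, radial and supported in $B(0,\frac12)$. For $\theta_k\in\{0,1\}$, define
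$$g_\theta(y)=-\langle w_0,y\rangle+\delta\ell^s\sum_k\theta_k\,\phi\Big(\frac{y-z_k}\ell\Big).$$
For a small constant $\delta$, we have $g_\theta\in\mathcal G(a,R)$ and $\nabla g_\theta(0)=-w_0$. By (1),
$$S_{g_\theta}(y)=y+P(w_0)+\sum_k\theta_kF\Big(\frac{y-z_k}\ell\Big),\qquad F=P(w_0-\delta\ell^\alpha\nabla\phi)-P(w_0).$$
Since $P$ is 1-Lipschitz, the sum has Lipschitz constant $O(\delta\ell^{\alpha-1})$.

When only $\theta_k$ is nonzero, $S_{g_\theta}-P(w_0)$ is a bijection that fixes every point outside $B_k$. It therefore maps $B_k$ onto itself. The same holds for every $\theta$, because the restriction to $B_k$ depends only on $\theta_k$.

By the area formula, $\nu_\theta$ has density $(1+O(\delta\ell^{\alpha-1}))/|K|$ on $K$, and changing $\theta_k$ alters it only on $B_k$. For small $\delta$, the density ratio is at most $\kappa$. The squared Hellinger distance between adjacent targets is $O(\delta^2\ell^{2\alpha-2+d}/|K|)$, which is at most $1/(4n)$.

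Suppose $\theta_k=1$ and $\theta_k'=0$. For $y\in B_k$, the two maps differ at the point $S_{g_\theta}(y)$ by $F((y-z_k)/\ell)$. So for any orthogonal projection $\Pi$, Lemma 4 applies to $\Pi T_{g_\theta}$ with $m_k\asymp\ell^d|K|^{-1}\int|\Pi F|^2$. The risk of estimating $\Pi T_{g_\theta}$ is therefore
$$\gtrsim\int|\Pi F(z)|^2\,dz.\tag{8}$$

Taking $P=\mathrm{Id}$, $w_0=0$ and $\Pi=A^TA$ yields
$$\mathcal R_n(\mathcal M_{A,\gamma})\gtrsim\ell^{2\alpha}\asymp\min\{1,N^{-\beta}\}.\tag{9}$$

**Proof of Theorem 2, part 2.** Use the same construction with $K=[0,1]^d$, so that $\ell^{2\alpha}\asymp n^{-\beta}$.

For a subspace cost, $P=A^TA+(1+\gamma)^{-1}A^\perp$. With $w_0=0$ and $\Pi=A^TA$, we have $\Pi F=-\delta\ell^\alpha\Pi\nabla\phi$ for every $\gamma$, and (8) gives the claim.

In general, $P$ is Lipschitz and nonconstant on $\{|w|<R\}$. By Rademacher's theorem, it has a nonzero derivative at some $w_0$ in that ball. As $n\to\infty$, the function $F/(\delta\ell^\alpha)$ converges uniformly to $-DP(w_0)\nabla\phi$. This limit is not identically zero, because the values of $\nabla\phi$ span $\mathbb R^d$. Apply (8) with $\Pi=I$. ∎

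### D.2 Long-range perturbations

To obtain the term $\Gamma/n$, we add a slowly varying perturbation to a fixed potential that couples $y_1$ with $y_d$. The coupling turns a shift along $y_d$ into an error along $y_1$.

Here $h=\frac12|\cdot|^2$. For $k\in\mathbb N_0^d$, put
$$\xi_k=\pi(k_1,\dots,k_p,k_{p+1}/L,\dots,k_d/L),\qquad\psi_k(y)=\prod_i\cos(\xi_{k,i}y_i).$$
Let $g$ be a finite combination of the $\psi_k$ with $\|\nabla^2g\|_\infty\le\frac12$. The $i$-th component of $S_g=\mathrm{Id}-\nabla g$ is increasing in $y_i$. It equals $y_i$ on the two hyperplanes that bound $K$ in that direction. Thus $S_g(K)=K$, and the target has density $\det(I-\nabla^2g)/|K|$ on $K$.

Given a finite set $\mathcal I$ of nonzero indices and $\theta\in\{\pm1\}^{\mathcal I}$, let $g_\theta=g_*+v_\theta$, where
$$v_\theta=t\sum_{k\in\mathcal I}\theta_k\frac{\psi_k}{|\xi_k|^2},\qquad\Sigma=\sum_{k\in\mathcal I}|\xi_k|^{-2},\qquad t=\frac c{\sqrt{\max\{n,\Sigma\}}} .$$
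The constant $\delta$ below is chosen small first, and $c$ is then chosen much smaller. We use two configurations.

**(a)** If $q\le2$, take
$$g_*=\delta\cos(\pi y_1)\cos(\omega y_d),\qquad\omega=2\pi\lceil L\rceil/L,\qquad\mathcal I=\{0\}^p\times\{1,\dots,\lfloor\sqrt L\rfloor\}^q.$$
Then $\Sigma\asymp\Gamma$, $|\xi_k|\lesssim1$ on $\mathcal I$, and $t|\mathcal I|\le tL\lesssim c$.

**(b)** If $d=2$ and $L\le\log(en)$, take $g_*=0$ and
$$\mathcal I=\{k:1\le k_1\le M,\ 1\le k_2\le Lk_1\},\qquad M=\lfloor n^{1/(4\lceil s\rceil)}\rfloor .$$
Then $\Sigma\asymp L\log(en)$ and $t\sum_{\mathcal I}|\xi_k|^{\lceil s\rceil-2}\lesssim tLM^{\lceil s\rceil}\lesssim c$.

**Proposition 1.** *In both configurations, $\mathcal R_n(\mathcal M_{A,\gamma})\gtrsim\min\{1,\Sigma/n\}$.*

*Proof.* The derivatives of $v_\theta$ of orders $2,\dots,\lceil s\rceil$ are $O(c)$, and those of $g_*$ are $O(\delta)$. So all hypotheses belong to the model. Adjacent target densities differ by $O(t)/|K|$, so their squared Hellinger distance is $O(t^2)\le1/(4n)$.

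*Linearization.* Write $y=T_{g_*}(x)$ and $y'=T_{g_\theta}(x)$. Then $S_{g_\theta}(y')-S_{g_\theta}(y)=\nabla v_\theta(y)$, and so $|y'-y|\le2|\nabla v_\theta(y)|$. Taylor's formula gives
$$y_1'=y_1+\Lambda_\theta(x)+O\big(|\nabla v_\theta(y)|^2+c|\nabla v_\theta(y)|\big),\tag{10}$$
where
$$\Lambda_\theta(x)=\big[(I-\nabla^2g_*(y))^{-1}\nabla v_\theta(y)\big]_1 .$$
The point $y$ does not depend on $\theta$. For independent uniform signs,
$$\mathbb E_\theta|\nabla v_\theta(y)|^2\le t^2\Sigma\le c^2,\qquad\mathbb E_\theta|\nabla v_\theta(y)|^4\le3(t^2\Sigma)^2.$$
The remainder in (10) therefore has mean square $O(c^2t^2\Sigma)$.

*Separation.* Put $v=v_\theta-v_{\theta'}$. Under $\mu$, the law of $y$ is comparable to the uniform law on $K$. In (a), inverting a $2\times2$ block gives
$$\Lambda_\theta=\frac{\delta\pi\omega\sin(\pi y_1)\sin(\omega y_d)}{\det(I-\nabla^2g_*(y))}\,\partial_dv_\theta(y).$$
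The function $(\partial_dv)^2$ does not depend on $y_1$. In $y_d$, it is a cosine polynomial with frequencies in $(\pi/L)\mathbb N_0$, all smaller than $2\omega$. It is thus orthogonal to $\cos(2\omega y_d)$ on $[0,L]$, and
$$\|\Lambda_\theta-\Lambda_{\theta'}\|_{L^2(\mu)}^2\gtrsim\frac{\delta^2}{|K|}\int_K(\partial_dv)^2\asymp\delta^2t^2\sum_{k:\,\theta_k\ne\theta_k'}\frac{\xi_{k,d}^2}{|\xi_k|^4}.$$
By symmetry of $\mathcal I$, we have $\sum_{\mathcal I}\xi_{k,d}^2|\xi_k|^{-4}=\Sigma/q$.

In (b), $\Lambda_\theta=\partial_1v_\theta$. Orthogonality gives the same separation with $\xi_{k,1}$ in place of $\xi_{k,d}$, and $\xi_{k,1}^2\ge|\xi_k|^2/2$ on $\mathcal I$.

Given any estimator $\hat T$, apply Lemma 4 to $\hat T_1-(T_{g_*})_1$, viewed as an estimator of $\Lambda_\theta$. By (10), the average risk of $\hat T_1$ is at least $(c_1\delta^2-Cc^2)\,t^2\Sigma$, for constants $c_1,C>0$ that do not depend on $c$. For small $c$, this is $\gtrsim\min\{1,\Sigma/n\}$. ∎

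**Proof of the lower bound in Theorem 1.** The term $N^{-\beta}$ is given by (9). If $q\le2$, configuration (a) gives the term $\Gamma/n$. If $q\ge3$, then $\Gamma/n\le1/N$, and (9) covers this term because $\beta\le1$.

When $d=2$, it remains to obtain the term $N^{-1}\log(e+N)\lesssim L\log(en)/n$. Configuration (b) gives it if $L\le\log(en)$. Otherwise it is $O(L^2/n)=O(\Gamma/n)$. ∎

### D.3 A hidden rotation

**Proof of Theorem 2, part 3.** We construct a cost for which adding a linear function to the potential rotates the target by an angle of order $\eta$, while changing its density only by $O(\eta^2)$.

Let $\chi$ be smooth, compactly supported and equal to $1$ on the unit ball. Fix $c_0>0$ so small that
$$\Phi(z)=\tfrac14|z|^2+c_0\chi(z)z_1z_2z_3$$
satisfies $\frac14I\preceq\nabla^2\Phi\preceq I$. Let $\eta=cn^{-1/4}$ for a small constant $c$, and define $h$ through its convex conjugate,
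$$h^*(w)=\Phi(w_1,w_2,\eta w_3,w_4,\dots,w_d).$$
The function $h^*$ is strongly convex and has a 1-Lipschitz gradient. So $h$ is finite and 1-strongly convex. It is thus an elastic cost, with proximal map $\nabla h^*$.

Let $\delta=\min\{1-a,R,\frac14\}$. For $\theta\in\{0,1\}$, put
$$g_\theta(y)=-\delta\big(\tfrac12y_1^2-\tfrac12y_2^2+\theta y_3\big).$$
Both potentials are admissible in $\mathcal N_h$. Write $t=c_0\delta^2\eta$ and $\lambda_\pm=1\pm\delta/2$. For $|y|\le2$, formula (1) reads
$$S_{g_\theta}(y)=\big(\lambda_+y_1-\theta ty_2,\ \ \lambda_-y_2+\theta ty_1,\ \ y_3+\tfrac12\theta\delta\eta^2-ty_1y_2,\ \ y_4,\dots,y_d\big).$$
Hence, on the unit ball, the bijection $U=S_{g_0}^{-1}\circ S_{g_1}$ is given by
$$U_1=y_1-\frac{ty_2}{\lambda_+},\qquad U_2=y_2+\frac{ty_1}{\lambda_-},\qquad U_3=y_3+\tfrac12\delta\eta^2+t(U_1U_2-y_1y_2),$$
and $U_i=y_i$ for $i\ge4$.

Let $E(y)=\lambda_+y_1^2+\lambda_-y_2^2+\sum_{i\ge3}y_i^2$. The terms of first order in $t$ cancel in $E\circ U$. On the unit ball, therefore,
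$$E\circ U=E+O(\eta^2),\qquad\det DU=1+\frac{t^2}{\lambda_+\lambda_-}.\tag{11}$$

Let $\nu_0$ have density $\rho_0$ proportional to $(\frac1{16}-E)_+^2$, which is supported in $B(0,\frac12)$. Let $\mu=(S_{g_0})_\sharp\nu_0$. The two targets are then $\nu_0$ and $\nu_1=(U^{-1})_\sharp\nu_0$.

On the unit ball, $U-\mathrm{Id}$ is $O(\eta)$ in $C^1$. By the contraction principle, the image of that ball under $U$ contains $B(0,\frac12)$. So $\nu_1$ is supported in the unit ball, with density $\rho_1=(\rho_0\circ U)\det DU$.

Since $\sqrt{\rho_0}$ is a Lipschitz function of $E$, (11) gives $\|\sqrt{\rho_1}-\sqrt{\rho_0}\|_\infty=O(\eta^2)$. The squared Hellinger distance is thus $O(\eta^4)$, which is at most $1/(4n)$ for small $c$. On the other hand,
$$\|T_{g_0}-T_{g_1}\|_{L^2(\mu)}^2=\int|U(y)-y|^2\,d\nu_1\ge t^2\int y_1^2\,d\nu_1\gtrsim n^{-1/2}.$$
Lemma 4, applied with a single coordinate, completes the proof. ∎
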